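\documentclass{article}

\usepackage{natbib}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{times, booktabs, tabularx}
\usepackage[margin=3.5cm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}

\title{A Short Proof for the Closed Benjamini-Hochberg Procedure via Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Goeman's \emph{closed BH} controls the False Discovery Rate under Positive Regression Dependency on a Subset (PRDS), and rejects every hypothesis that the method of Benjamini and Hochberg (BH) rejects. This paper gives a short, self-contained proof of that result. The error guarantee is proved for the whole class of BH-like methods, under PRDS as well as under Goeman's weaker minimal sufficient condition. The proof rests on one function: the largest false discovery proportion that has to be charged to each small null p-value. A one-line count identifies this function, and the thresholds and both constraints of closed BH become simple statements about it.
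\end{abstract}

\section{Introduction}

\citet{BenjaminiHochberg1995} proposed the False Discovery Rate (FDR) together with the procedure, BH, that is still the usual way of controlling it. \citet{BenjaminiYekutieli2001} showed that BH remains valid under Positive Regression Dependency on a Subset (PRDS). Short proofs of this fact were later given by \citet{BlanchardRoquain2008} and \citet{FinnerDickhausRoters2009}. They have two steps. Each false discovery is first charged to its own p-value, which is small because it was rejected, and PRDS is then used to bound the expected total charge.

BH can be improved uniformly without further assumptions. \citet{SolariGoeman2017} obtained a very small improvement, Minimally Adaptive BH (MABH). \citet{Goeman2026} obtained a substantial one, \emph{closed BH}, from the e-Closure principle of \citet{Xu2025}. It belongs to a family of \emph{BH-like} methods, and his main result consists of three claims.
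\begin{enumerate}
\item[(i)] Every BH-like method has FDR at most $\gamma\alpha$ if $\E(\be_N)\leq\gamma$, for an explicit statistic $\be_N$. The case $\gamma=1$ is the minimal sufficient condition (his Theorems 12 and 13).
\item[(ii)] For valid p-values, PRDS implies $\E(\be_N)\leq 1$ (his Theorem 8).
\item[(iii)] Closed BH is a BH-like method that never rejects less than BH, and sometimes rejects more (his Section 5).
\end{enumerate}
The thresholds of these methods, and the constraints on their parameters, are intricate rational expressions, which the original proof handles by separate calculations. \citet{Ramdas2026}, who describes the construction as far from elementary, found a simpler way to improve BH uniformly. His Anchored-BH is a different procedure, incomparable with closed BH, so his argument does not yield (i)--(iii). We know of no proof of these claims besides the original one.

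This paper proves all three by changing the first step of the classical argument. A BH-like method may reject hypotheses whose p-values are not small, and these cannot be charged to themselves. We let the small null p-values share them equally. The resulting charge per null p-value, which we call the \emph{cost}, accounts for every formula in the definition of closed BH. The thresholds are inversely proportional to the cost, the first constraint says that the cost does not increase along the ordered p-values, and the second says that it does not exceed the cost matching the BH threshold.

The paper has the following layout. Section~\ref{sec: BHlike} recalls the BH-like methods and Section~\ref{sec: cost} introduces the cost. Section~\ref{sec: FDR} proves (i) and (ii), and Section~\ref{sec: closed} proves (iii). The three lemmas are proved in Appendix~\ref{sec: proofs}. No outside result is used in any proof. Table~\ref{tab: compare} sets the two proofs side by side.

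\begin{table}[!ht]
\caption{The steps of the original proof and their replacements.} \label{tab: compare}
\centering\small
\begin{tabularx}{\textwidth}{lXX}
\toprule
Step & \citet{Goeman2026} & This paper \\
\midrule
Pointwise error bound & Lemmas 10 and 11: an auxiliary linear function, factorized at two endpoints & Lemma~\ref{lem: count} and Theorem~\ref{thm: FDR}: one line of counting \\[2pt]
Monotone thresholds & Lemma 7: partial fractions for the thresholds and for the constraint & Lemma~\ref{lem: growth}: one cross-multiplication \\[2pt]
Feasible constraints & Lemmas 1, 2 and 20: three estimates of the constraint & Lemma~\ref{lem: closed}: read off from Lemma~\ref{lem: growth} \\[2pt]
$\E(\be_N)\leq 1$ & Lemma 6 and a quoted result of Blanchard and Roquain & Theorem~\ref{thm: PRDS}: the same monotonicity and a finite telescoping sum \\
\bottomrule
\end{tabularx}
\end{table}

\section{BH-like methods} \label{sec: BHlike}

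The objects in this section are those of \citet{Goeman2026}. We keep his notation, with random quantities in boldface.

Fix $\alpha>0$. Let $\bp\in[0,1]^m$ be the p-values of $m$ hypotheses, with order statistics $\bp_{(1)}\leq\dots\leq\bp_{(m)}$ and $\bp_{(0)}=0$. The set $\I_j\subseteq[m]=\{1,\dots,m\}$ holds the indices of the $j$ smallest p-values, ties being resolved by index. The true hypotheses form a set $N$ of size $n$. We take $n\geq1$, since otherwise there are no false discoveries. Throughout, $s\in[m]$ is a candidate value for $n$, and
\[
d=m-s
\]
is the corresponding number of false hypotheses.

A BH-like method is specified by integer \emph{horizons} $r_{k,s}$, for $0\leq k\leq m$ and $s\in[m]$. For $k\leq d+1$ they are $r_{k,s}=k$, with the one exception $r_{1,m}=m$. For $k\geq d+2$ they are subject to
\begin{equation} \label{eq: constraint}
k\vee r_{k-1,s}\ \leq\ r_{k,s}\ \leq\ b_{k,s},
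\end{equation}
where, writing $c=k-d$ and $q=r_{k-1,s}$,
\[
b_{k,s}=\begin{cases} m\wedge\dfrac{d(c-1)q}{cd-q} & \text{if } cd>q;\\[4pt] m & \text{otherwise.}\end{cases}
\]
The horizons determine \emph{thresholds}
\begin{equation} \label{eq: a}
a_{k,s}=\begin{cases} \dfrac{(k-d)\,r_{k,s}\,\alpha}{(r_{k,s}-d)\,s} & \text{if } r_{k,s}>k;\\[6pt] k\alpha/s & \text{otherwise.}\end{cases}
\end{equation}
These are positive for $k\geq1$, because $r_{k,s}>k$ requires $k>d$.

Call $k$ a \emph{witness for $j$ at $s$} if
\[
k\leq j\leq r_{k,s} \quad\text{and}\quad \bp_{(k)}\leq a_{k,s}.
\]
The method rejects $\I_{\br}$, where $\br$ is the largest $j\in\{0,\dots,m\}$ that has a witness at every $s$. Such a $j$ exists, since $0$ is a witness for itself. Having a witness at $s$ is the same as Goeman's condition $\max_{k\leq j}r_{k,s}1\{\bp_{(k)}\leq a_{k,s}\}\geq j$.

Finally, let
\[
\bk=\max\{0\leq k\leq\br\colon \bp_{(k)}\leq a_{k,n}\},\qquad \ba=a_{\bk,n},\qquad
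\be_N=\frac1n\sum_{i\in N}\frac{1\{\bp_i\leq\ba\}}{\ba},
\]
with the summands read as $0$ if $\bk=0$. The number $\br$ has a witness at $n$, which is at most $\bk$, and horizons are non-decreasing in $k$. Hence
\begin{equation} \label{eq: witness}
\bk\leq\br\leq r_{\bk,n}.
\end{equation}

\section{A cost function} \label{sec: cost}

Suppose that $d$ hypotheses are false and that we reject $j$ hypotheses, of which only the first $k>d$ are known to have small p-values. At least $k-d$ of these first $k$ are true. If they share the other $j-k$ rejections equally, each answers for at most $1+(j-k)/(k-d)=(j-d)/(k-d)$ false discoveries. Dividing by $j$ gives the \emph{cost}
\[
w_k(j)=\frac{1-d/j}{k-d},\qquad d<k\leq j,
\]
where $j$ may be real and the dependence on $s$ is suppressed. By inspection,
\begin{equation} \label{eq: properties}
w_k(k)=1/k,\qquad w_k(j)\text{ is non-decreasing in $j$ and decreasing in $k$.}
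\end{equation}
Lemma~\ref{lem: count} is the formal version of this count.

\begin{lemma} \label{lem: count}
Let $K\subseteq R\subseteq[m]$ and $S\subseteq[m]$, with $|S|=s$, $|K|=k>d$ and $|R|=j$. Then
\[
\frac{|R\cap S|}{j}\leq |K\cap S|\,w_k(j).
\]
\end{lemma}

The cost is already present in the thresholds. For $k>d$, both branches of \eqref{eq: a} read
\begin{equation} \label{eq: reciprocal}
a_{k,s}=\frac{\alpha}{s\,w_k(r_{k,s})}.
\end{equation}
It is also present in $b_{k,s}$. By Lemma~\ref{lem: growth}, this bound permits exactly those horizons that do not raise the cost.

\begin{lemma} \label{lem: growth}
Let $d+2\leq k\leq j\leq m$ and $q=r_{k-1,s}\geq k-1$. Then $j\leq b_{k,s}$ if and only if $w_k(j)\leq w_{k-1}(q)$.
\end{lemma}

We have $a_{k,s}=k\alpha/s$ for $k\leq d+1$, including $a_{1,m}=\alpha/m$. For larger $k$, take $j=r_{k,s}$ in Lemma~\ref{lem: growth} and use \eqref{eq: reciprocal}. Together these give
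\begin{equation} \label{eq: monotone}
0=a_{0,s}\leq a_{1,s}\leq\dots\leq a_{m,s}.
\end{equation}

For an example, let $m=7$ and $s=5$, so that $d=2$ and $r_{3,5}=3$. The cost starts at $w_3(3)=1/3$. Since $w_4(6)=1/3<w_4(7)$, the largest permitted horizon at $k=4$ is $6$, and its threshold is $3\alpha/5$. These are the values in Goeman's Tables 2 and 3.

\section{FDR control} \label{sec: FDR}

Claim (i) follows by applying the count to the true hypotheses. It needs no assumption on the distribution of $\bp$.

\begin{theorem} \label{thm: FDR}
For every BH-like method and every value of $\bp$,
\begin{equation} \label{eq: pointwise}
\frac{|\I_{\br}\cap N|}{\br\vee1}\leq\alpha\,\be_N.
\end{equation}
In particular, if $\E(\be_N)\leq\gamma$, then the FDR is at most $\gamma\alpha$.
\end{theorem}

\begin{proof}
Take $s=n$. We may assume $\br\geq1$, so that $\bk\geq1$ by \eqref{eq: witness}. Let $\mathbf{t}=|\I_{\bk}\cap N|$. The p-values indexed by $\I_{\bk}$ are at most $\ba$, so $\mathbf{t}/(n\ba)\leq\be_N$. If $\bk>d$, then Lemma~\ref{lem: count} and \eqref{eq: witness}--\eqref{eq: reciprocal} give
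\[
\frac{|\I_{\br}\cap N|}{\br}\leq\mathbf{t}\,w_{\bk}(\br)\leq\mathbf{t}\,w_{\bk}(r_{\bk,n})=\frac{\alpha\mathbf{t}}{n\ba}\leq\alpha\,\be_N.
\]
If $\bk\leq d$, then $r_{\bk,n}=\bk=\br$, and the left-hand side equals $\mathbf{t}/\bk=\alpha\mathbf{t}/(n\ba)$ directly.
\end{proof}

For claim (ii), the p-values are \emph{valid} if $\P(\bp_i\leq x)\leq x$ for all $x\geq0$ and $i\in N$. They satisfy \emph{PRDS} if $\P(\bp\in D\mid\bp_i\leq x)$ is non-decreasing in $x$ for every $i\in N$ and every measurable increasing set $D$.\footnote{Goeman's display (11) says ``decreasing sets''. We read this as a misprint, since his Remark 9 and the result of \citet{BlanchardRoquain2008} that he quotes both concern increasing sets.} We set probabilities conditional on a null event to $0$, which preserves this monotonicity.

The proof is the familiar telescoping argument for BH \citep[Theorem 4.1]{BenjaminiYekutieli2001, FinnerDickhausRoters2009}, a finite form of Lemma 3.2(ii) of \citet{BlanchardRoquain2008}. Its opening observation is that of Goeman's Lemma 6.

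\begin{theorem} \label{thm: PRDS}
If the p-values are valid and satisfy PRDS, then $\E(\be_N)\leq1$. Consequently, every BH-like method has FDR at most $\alpha$.
\end{theorem}

\begin{proof}
Lowering p-values preserves every inequality $\bp_{(k)}\leq a_{k,s}$, so it cannot lower $\br$ or $\bk$. The events $\{\bk\leq k\}$ are therefore increasing in $\bp$. Fix $i\in N$, and write $a_k=a_{k,n}$ and $g_k=\P(\bk\leq k\mid\bp_i\leq a_k)$. For $k\geq1$,
\[
\frac{\P(\bk=k,\ \bp_i\leq a_k)}{a_k}
\leq\P(\bk=k\mid\bp_i\leq a_k)
=g_k-\P(\bk\leq k-1\mid\bp_i\leq a_k)
\leq g_k-g_{k-1},
\]
first by validity and then by PRDS and \eqref{eq: monotone}. Summing over $k$ gives $\E(1\{\bp_i\leq\ba\}/\ba)\leq1$. Now average over $i\in N$ and apply Theorem~\ref{thm: FDR}.
\end{proof}

\begin{remark}
The proof of \eqref{eq: pointwise} works for any non-empty set in the role of $N$, so it also gives the e-Closure inequalities of Goeman's Lemma 11. Conversely, claim (i) applied to point masses implies \eqref{eq: pointwise}. Every proof of (i) therefore establishes this inequality.
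\end{remark}

\section{Closed BH} \label{sec: closed}

BH rejects $\I_{\bb}$, where $\bb=\max\{0\leq k\leq m\colon\bp_{(k)}\leq k\alpha/m\}$. Closed BH uses the initial horizons of Section~\ref{sec: BHlike}, the forced values $\bar r_{k,m}=m$ for $k\geq1$, and the recursion
\begin{equation} \label{eq: closed}
\bar r_{k,s}=\Big\lfloor b_{k,s}\wedge\frac{ks}{m-k}\Big\rfloor,\qquad s<m,\quad k\geq d+2,
\end{equation}
where $ks/0=\infty$.\footnote{Goeman writes the floor on the second term only. Horizons are integers, and his Table 2 rounds the first term down as well: $b_{6,3}=20/3$ gives the horizon $6$.} Let $\bar a_{k,s}$ be its thresholds and $\bar\br$ its number of rejections.

The second bound in \eqref{eq: closed} also limits the cost. For $d<k<m$,
\begin{equation} \label{eq: BH cost}
w_k\Big(\frac{ks}{m-k}\Big)=\frac{ks-d(m-k)}{ks\,(k-d)}=\frac{m}{ks},
\end{equation}
which \eqref{eq: reciprocal} turns into the BH threshold $k\alpha/m$. This is the observation behind Goeman's Proposition 16. Lemma~\ref{lem: closed} records it, and confirms that the recursion respects \eqref{eq: constraint}.

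\begin{lemma} \label{lem: closed}
Closed BH is a BH-like method, and $\bar a_{k,s}\geq k\alpha/m$ for all $k$ and $s$.
\end{lemma}

Claim (iii) now amounts to naming the witnesses. The example showing strictness uses the mechanism of MABH \citep{SolariGoeman2017}.

\begin{theorem} \label{thm: closed}
Closed BH has the guarantees of Theorems~\ref{thm: FDR} and~\ref{thm: PRDS}, and $\bar\br\geq\bb$ for every $\bp$. If $m\geq2$ and $\alpha<1$, then $\bar\br>\bb$ for some $\bp$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem: closed}, both theorems apply, and $\bp_{(\bb)}\leq\bb\alpha/m\leq\bar a_{\bb,s}$. So $\bb$ is a witness for itself at every $s$, and $\bar\br\geq\bb$.

For strictness, let $\bp_1=\dots=\bp_{m-1}=0$ and $\bp_m=\min\{1,m\alpha/(m-1)\}$. Then $\bp_m>\alpha$, so $\bb=m-1$. However, $j=m$ has the witness $k=1$ at $s=m$, and the witness $k=m$ at every $s<m$, because $\bar a_{m,s}=m\alpha/s\geq\bp_m$. Hence $\bar\br=m$.
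\end{proof}

\begin{remark}
Integrality of the horizons is used only to handle the floor in \eqref{eq: closed}. Omitting the floor therefore gives a slightly different method, with real horizons, for which Theorem~\ref{thm: closed} also holds. Its recursion can be solved. For $s<m$ and $k\geq d+2$, Lemma~\ref{lem: growth} and \eqref{eq: BH cost} show that the cost at $k$ is the smallest of the cost at $k-1$, the value $m/(ks)$, and $w_k(m)=s/(m(k-d))$. The last two decrease in $k$, and the cost at $d+1$ is $1/(d+1)$. By \eqref{eq: reciprocal}, the threshold at $k$ is
\[
\alpha\,\max\Big\{\frac{d+1}{s},\ \frac km,\ \frac{(k-d)m}{s^2}\Big\}.
\]
\end{remark}

\section{Discussion}

This paper proved the validity of closed BH by the classical two-step argument for BH, with one extra count. The count shows how BH-like methods relax the self-consistency condition of \citet{BlanchardRoquain2008}. If $n$ were known, self-consistency would ask that all false discoveries among $j$ rejections have p-values at most $j\alpha/n$. A witness $k>d$ ensures instead that at least a fraction $\theta=(k-d)/(j-d)$ of them have p-values at most $\theta j\alpha/n$. The two factors $\theta$ cancel in the error bound.

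The methods, the statistic $\be_N$ and claims (i)--(iii) are due to \citet{Goeman2026}, whose proof also combines a pointwise bound with an expectation bound. The two cardinality bounds behind Lemma~\ref{lem: count} occur in the proof of his Lemma 10, and he notes that $a_{k,s}$ and $b_{k,s}$ were chosen as large as his calculations allowed. What we add is the equal-sharing argument and the reduction of those calculations to \eqref{eq: properties} and Lemma~\ref{lem: growth}. The saving lies in this deterministic part, where most of the original work was. We did not revisit his further results on admissibility, simultaneity and computation.

The cost also gives a direct way to think about other members of the class. A longer horizon raises the cost and lowers the threshold in inverse proportion. Among non-decreasing horizons with $k\leq r_{k,s}\leq m$ and the prescribed initial values, the only restriction is that the cost must not rise with $k$. This description may help in choosing horizons for purposes other than improving BH uniformly.

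\appendix

\section{Deferred proofs} \label{sec: proofs}

\begin{proof}[Proof of Lemma~\ref{lem: count}]
Only $d$ indices lie outside $S$, so $t=|K\cap S|\geq k-d>0$. Therefore
\[
|R\cap S|\leq t+(j-k)\leq t+(j-k)\frac{t}{k-d}=t\,\frac{j-d}{k-d}=t\,j\,w_k(j). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem: growth}]
Let $c=k-d\geq2$. Since $j\leq m$, we have $j\leq b_{k,s}$ if and only if $j(cd-q)\leq d(c-1)q$; when $cd\leq q$, both are true. The latter inequality rearranges to
\[
(c-1)\,q\,(j-d)\leq c\,j\,(q-d).
\]
Dividing by $c(c-1)jq>0$ turns this into $w_k(j)\leq w_{k-1}(q)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem: closed}]
For $s=m$ we have $b_{k,m}=m$ and $\bar a_{k,m}=k\alpha/m$, so both claims hold. Let $s<m$.

We verify \eqref{eq: constraint} by induction on $k\geq d+2$. Let $q=\bar r_{k-1,s}\in[k-1,m]$. It suffices to show that the integer $k\vee q$ is at most both terms in \eqref{eq: closed}. For the term $b_{k,s}$ we use Lemma~\ref{lem: growth} and \eqref{eq: properties}.
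\begin{itemize}
\item If $q\leq k$, then $w_k(k)=1/k<w_{k-1}(k-1)\leq w_{k-1}(q)$, so $k\leq b_{k,s}$. Also $k\leq ks/(m-k)$, because $m-k<s$.
\item If $q>k$, then $w_k(q)\leq w_{k-1}(q)$, so $q\leq b_{k,s}$. Here $q$ was itself produced by \eqref{eq: closed}, so $q\leq(k-1)s/(m-k+1)\leq ks/(m-k)$.
\end{itemize}

If $\bar r_{k,s}=k$, then $\bar a_{k,s}=k\alpha/s\geq k\alpha/m$. Otherwise $d+2\leq k<m$ and $\bar r_{k,s}\leq ks/(m-k)$. Then $w_k(\bar r_{k,s})\leq m/(ks)$ by \eqref{eq: properties} and \eqref{eq: BH cost}, and \eqref{eq: reciprocal} gives $\bar a_{k,s}\geq k\alpha/m$.
\end{proof}

\end{document}
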